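# Asymptotically Optimal Noise Sharing for Distributional Values of Smooth High-Dimensional Likelihoods

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional values explain a probabilistic model by evaluating all coalitions of features with the same noise and recording how the output changes. The resulting importance scores depend on how the noise is shared. Each score is at least an average total variation distance, and Gumbel-argmax sampling exceeds this floor by a factor of at most 2. We determine the best possible factor when the log-likelihood has a bounded Hessian in an $m$-dimensional parameter and features move that parameter by small Gaussian vectors from a slightly randomised baseline. The steps tend to zero first, then $m$ grows, and the score is assumed to have mean norm of order $\sqrt m$ in the directions moved. In this regime the optimal factor is $\sqrt2$ for every likelihood. We construct one exact reparameterization that attains it for all feature covariances at once. Gumbel-argmax attains it only when the norm of the score concentrates, and can otherwise reverse the ranking of two features. For Gaussian payoffs with fixed covariance, $\sqrt2$ is also the limiting optimal worst-case factor over all games.

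## 1. Introduction

Game-theoretic explanations usually reduce a model's output to a scalar before attributing it to features. Franceschi et al. (2024) keep the output random instead. They sample the payoff of every coalition from a common noise variable and call the resulting random marginal contribution a *distributional value*. The importance of a feature is the probability that it changes the sampled output.

This construction involves a choice, because the model fixes the law of each payoff but not their joint law. Franceschi et al. use standard reparameterizations and leave other payoff dependencies to future work. Their Remark 3.4 asserts that all exact reparameterizations give the same values, which is not the case (Example 2.2). Part of a reported importance is therefore produced by the sampler. How much of it can be removed, and which sampler removes it?

For two coalitions the answer is classical: the probability of a change can be lowered to the total variation distance. A reparameterization, however, must couple all parameter values at once. The theory of correlated sampling shows that this costs at most a factor of 2 (Kleinberg and Tardos, 2002; Holenstein, 2007), and that 2 is necessary for worst-case distributions (Bavarian et al., 2020). It does not identify the cost for a given likelihood.

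In this work we find that cost, to leading order, for every smooth likelihood with a sufficiently large score, under small Gaussian feature effects (Theorem 3.4). It is always $\sqrt2$. We attain it with a new sampler that first draws a noisy summary of the score and then draws the output. The sampler depends only on the likelihood, and is asymptotically optimal for all feature covariances simultaneously. The matching lower bound combines Gaussian smoothing with the multi-bubble theorem of Milman and Neeman (2022), as Novaga and Song (2026) did for lattice tilings.

Section 4 determines when the usual Gumbel-argmax choice is optimal. Section 5 treats Gaussian games without any small-step assumption and gives a ranking reversal. We close with related work and limitations.

## 2. Preliminaries

Let $(E,\nu)$ be a $\sigma$-finite standard Borel space of outputs. A *likelihood* is a jointly measurable family of positive probability densities $p_\theta$ on $E$, indexed by $\theta\in\mathbb R^m$.

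**Definition 2.1 (Reparameterizations and games).** A *reparameterization* is a jointly measurable map $g$, together with a noise variable $\varepsilon$, such that $g(\theta,\varepsilon)\sim p_\theta$ for every $\theta$. A *game* assigns a parameter $\theta_S$ to each coalition $S\subseteq[n]$. Its payoffs are $v(S)=g(\theta_S,\varepsilon)$.

A *coalition structure* gives each player $i$ a distribution over the coalitions $S$ that do not contain $i$. The Shapley weights are one example. With $S$ so distributed, define the *importance* of $i$ and its *floor* by

$$
\iota_i(g)=\mathbb P_{S,\varepsilon}\big(v(S\cup i)\ne v(S)\big),\qquad
\tau_i=\mathbb E_S\,\mathrm{TV}(p_{\theta_{S\cup i}},p_{\theta_S}).
$$

Always $\iota_i(g)\ge\tau_i$, and $\tau_i$ does not involve $g$.

**Example 2.2 (The reparameterization matters).** Let a single player raise a Bernoulli probability $\pi$ from $0.4$ to $0.6$, and let $\varepsilon$ be uniform on $[0,1]$. The rule $\mathbf 1_{\varepsilon\le\pi}$ gives importance $0.2$. The rule that returns $\mathbf 1_{\varepsilon\le\pi}$ for $\pi\le1/2$ and $\mathbf 1_{\varepsilon>1-\pi}$ otherwise is also exact. It gives importance $1$.

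**Gumbel-argmax.** Let $\{(y_k,t_k)\}$ be a Poisson process on $E\times\mathbb R_+$ with intensity $\nu\otimes dt$. To sample from a density $p$, return the $y_k$ that minimises $t_k/p(y_k)$ (Maddison et al., 2014; Li and El Gamal, 2018). For finite $E$ this is the sampler that Franceschi et al. use for categorical games. We denote it by $g^{\rm G}$.

**Definition 2.3 (Smooth likelihoods).** A likelihood is *smooth* if $\theta\mapsto\log p_\theta(y)$ is $C^2$ and

$$
\|\nabla^2_\theta\log p_\theta(y)\|_{\rm op}\le1\quad\text{for all }\theta,y.
$$

Its *score* is $s_\theta(y)=\nabla_\theta\log p_\theta(y)$.

Any other uniform bound on the Hessian reduces to this one by rescaling $\theta$. The class contains $\mathcal N(\theta,I)$, vectors of independent $\pm1$ labels with natural parameters $\theta_j$, and every exponential family whose sufficient statistic has covariance at most $I$ for all $\theta$. No concavity is required.

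## 3. The price of noise sharing

We measure a reparameterization on games in which each feature has a small random effect with its own covariance.

**Definition 3.1 (Random additive games).** Fix $b\in\mathbb R^m$ and $K>0$. For a step size $h>0$, a number of players $n\le K/h^2$ and matrices $0\preceq\Sigma_j\preceq I$, let

$$
\theta_S=b+m^{-1/4}Z_0+h\sum_{j\in S}\Sigma_j^{1/2}Z_j ,
$$

where the $Z_j$ are independent standard Gaussian vectors, independent of $\varepsilon$. The *score radius* of player $i$ is

$$
\rho_i=\|\Sigma_i^{1/2}s_{\theta_S}(Y)\|,\qquad Y\sim p_{\theta_S}.
$$

Expectations of $\iota_i$, $\tau_i$ and $\rho_i$ include the randomness of the game. A smooth likelihood has $\mathbb E\rho_i\le\sqrt m$. For $\mathcal N(\theta,I)$ this order is attained whenever $\operatorname{tr}\Sigma_i$ is proportional to $m$.

### 3.1 Sketched reparameterizations

Our samplers decide first what kind of output to produce, and only then which one.

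**Definition 3.2 (Sketches).** A *sketch* is a measurable map $\Psi_\theta(y)\in\mathbb R^k$ that is $C^1$ in $\theta$ and satisfies $\|D_\theta\Psi_\theta(y)\|\le C(1+\|s_\theta(y)\|)^2$ for some $C$ independent of $\theta$ and $y$. Consider the joint law

$$
Y\sim p_\theta,\qquad R=\Psi_\theta(Y)+W,\qquad W\sim\mathcal N(0,I_k)\text{ independent of }Y.
$$

The *sketched reparameterization* draws $R$ from its marginal law by Gumbel-argmax. It then draws $Y$ from its conditional law given $R$ by a second, independent Gumbel-argmax, and returns $Y$.

The two Poisson processes form the shared noise. The output has law $p_\theta$ exactly.

**Definition 3.3 (Universal and radial sketches).** The *universal* reparameterization $g^\star$ uses the matrix-valued sketch

$$
\Psi_\theta(y)=m^{-9/7}\;\mathbb E_{Y'\sim p_\theta}\Big[\langle s_\theta(y),s_\theta(Y')\rangle^2\,s_\theta(Y')s_\theta(Y')^{\!\top}\Big]. \tag{1}
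$$

For a known covariance $\Sigma$, the *radial* reparameterization $g^\Sigma$ uses the scalar sketch $\Psi_\theta(y)=(1+s_\theta(y)^{\!\top}\Sigma s_\theta(y))^{1/2}$.

The sketch (1) has two useful properties. It carries little information about $Y$, so the first stage rarely changes when a feature is added. Yet it predicts each quadratic form $s^\top\Sigma s$ with $0\preceq\Sigma\preceq I$ to within $o(m)$. The second stage therefore compares outputs of nearly equal score radius, whatever the feature's covariance.

### 3.2 Properties

In the next result, $o(1)$ refers to $h\to0$ with the likelihood, the reparameterization, $b$, $K$ and $\Sigma_i$ fixed. It is uniform in $n$, in the coalition structure and in the other covariances.

**Theorem 3.4 (The $\sqrt2$ law).** *Consider a smooth likelihood and a player $i$ in a random additive game. Then $\mathbb E\tau_i=h\,(\mathbb E\rho_i/\sqrt{2\pi}+o(1))$, and the following hold.*

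*(i) Every reparameterization $g$ satisfies*

$$
\mathbb E\iota_i(g)\ \ge\ \sqrt2\,\mathbb E\tau_i-h\,\big(4m^{1/4}+o(1)\big).
$$

*(ii) With an absolute constant $C$, the universal reparameterization satisfies*

$$
\mathbb E\iota_i(g^\star)\ \le\ \sqrt2\,\mathbb E\tau_i+h\,\big(Cm^{13/28}+o(1)\big).
$$

*(iii) The radial reparameterization for $\Sigma=\Sigma_i$ satisfies*

$$
\mathbb E\iota_i(g^{\Sigma})\ \le\ \sqrt2\,\mathbb E\tau_i+h\,\big(\sqrt{\log(1+m)}+3+o(1)\big).
$$

*(iv) The order $m^{1/4}$ in (i) is optimal. There is an absolute $c>0$ such that, for every $m$, some smooth likelihood and some $g$ satisfy $\mathbb E\iota_i(g)\le\sqrt2\,\mathbb E\tau_i-h\,(cm^{1/4}-o(1))$ when $b=0$ and $\Sigma_i=I$.*

The proof is given in the appendix. When $\mathbb E\rho_i$ has order $\sqrt m$, the error terms are of lower order. Letting $h\to0$ and then $m\to\infty$, no reparameterization has a limiting ratio $\mathbb E\iota_i/\mathbb E\tau_i$ below $\sqrt2$, and the ratio for $g^\star$ tends to $\sqrt2$. Part (iii) gives the same optimum for a known covariance as soon as $\mathbb E\rho_i\gg m^{1/4}$. The example behind (iv) shows that the law can fail at that threshold.

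In this regime there is thus no trade-off between features: one payoff dependency minimises all their expected importances to leading order. These importances are then a common multiple of the expected floors, so their ratios are determined by the model. Means of distributional values depend only on marginal laws, and hence remain the standard values.

## 4. Some limitations of Gumbel-argmax

Let $\rho_i'$ be the score radius of a second output, drawn independently from the same $p_{\theta_S}$.

**Proposition 4.1.** *In the setting of Theorem 3.4,*

$$
\mathbb E\iota_i(g^{\rm G})=\frac h{\sqrt{2\pi}}\Big(\mathbb E\sqrt{\rho_i^2+\rho_i'^2}+e+o(1)\Big),\qquad |e|\le2.
$$

*Moreover, if $\mathbb E\rho_i>0$ and $D=\mathbb E|\rho_i-\rho_i'|$, then*

$$
\frac{D^2}{7\,\mathbb E\rho_i}\ \le\ \mathbb E\sqrt{\rho_i^2+\rho_i'^2}-\sqrt2\,\mathbb E\rho_i\ \le\ D .
$$

**When it is optimal.** Suppose $\mathbb E\rho_i\gg m^{1/4}$. By the proposition and Theorem 3.4, Gumbel-argmax is asymptotically optimal if and only if $D=o(\mathbb E\rho_i)$. This says that the score radius concentrates given the parameter.

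**Uneven inflation.** Otherwise Gumbel-argmax inflates the importance by a factor between $\sqrt2$ and $2$. The factor depends on $\Sigma_i$, so it can differ between features of the same model.

## 5. Case studies

**Gaussian games.** Let $p_\theta=\mathcal N(\theta,I_m)$. Under the usual reparameterization $\theta+\varepsilon$, any change of the mean changes the output with probability one. For this likelihood we can identify the optimal factor over arbitrary games.

**Corollary 5.1.** *For $p_\theta=\mathcal N(\theta,I_m)$, every game, coalition structure and player satisfy $\iota_i(g^{\rm G})\le\sqrt2\,\tau_i$. For every reparameterization $g$, some one-player game has $\tau_1>0$ and $\iota_1(g)\ge(\sqrt2-13m^{-1/4})\,\tau_1$.*

**A ranking reversal.** Let $\theta=(\theta^1,\theta^2)\in\mathbb R^{2k}$, and let the output have two independent parts. The first is an abstention symbol with probability $1/2$, and a draw from $\mathcal N(\theta^1,I)$ otherwise. The second is a draw from $\mathcal N(\theta^2,I)$. This likelihood is smooth.

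Take $\Sigma_1=\operatorname{diag}(I,0)$ and $\Sigma_2=0.55^2\operatorname{diag}(0,I)$. As $k\to\infty$, the radius $\rho_1/\sqrt k$ tends to a fair $\{0,1\}$ variable and $\rho_2/\sqrt k$ tends to $0.55$. Theorem 3.4 and Proposition 4.1 give the following limiting expectations, in units of $h\sqrt{k/2\pi}$.

| | Floor | Gumbel-argmax | Universal $g^\star$ |
|---|---|---|---|
| Feature 1 | 0.500 | 0.854 | 0.707 |
| Feature 2 | 0.550 | 0.778 | 0.778 |

Feature 2 changes the output distribution more, but Gumbel-argmax ranks feature 1 first. The universal reparameterization restores the order without being told about the two blocks.

## 6. Conclusions

**Related work in XAI.** Distributional values and their importance scores are due to Franceschi et al. (2024). Oberst and Sontag (2019) stress that categorical counterfactuals depend on the sampling mechanism. Lorberbom et al. (2021) learn mechanisms that add an auxiliary variable to Gumbel-argmax in order to improve it on a given distribution of queries. Sketched reparameterizations share that two-stage form, but use an explicit auxiliary variable and come with a matching lower bound.

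**Related work in coupling and geometry.** The worst-case disagreement at total variation distance $\delta$ is $2\delta/(1+\delta)$ (Bavarian et al., 2020; Angel and Spinka, 2019; Daliri et al., 2024). Moulton and Jiang (2018) give the agreement formula for Gumbel-argmax and prove a Pareto optimality property over all distributions. Li and Anantharam (2019) define the optimal coupling ratio of a family, which Corollary 5.1 determines asymptotically for Gaussians under the discrete metric.

The closest precedent for our lower bound is Novaga and Song (2026). They prove that the least surface area of a convex lattice tile is asymptotically $\sqrt2$ times that of a ball of equal volume, using the same two ingredients. Decomposing a measure through a noisy linear observation is due to Eldan (2020), and our use of a linear estimator follows El Alaoui and Montanari (2022). Here the observation is a filtered version of $ss^\top$, and it must also vary slowly with $\theta$.

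**Limitations.** Theorem 3.4 concerns expected importances under Gaussian feature effects, with $h\to0$ taken for a fixed reparameterization. It does not cover couplings tailored to one realised game. Its errors are additive, so it is informative only when the score is large. In particular, it does not determine the optimum for a single softmax parameterised by its logits, where $\|s\|\le\sqrt2$. We do not claim that the exponent $13/28$ is optimal, or that the samplers run in polynomial time.

**Wrap up.** For smooth likelihoods with large scores and small Gaussian feature effects, sharing noise costs a factor of $\sqrt2$, and one reparameterization achieves this for all features. Lower bounds at a fixed step size and efficient implementations remain open.

## Impact statement

This work is theoretical. It shows that flip-based importance scores depend on the sampler, so audits that use them should report which sampler was used.

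## A. Scores, Gumbel-argmax and flip rates

### A.1 Consequences of smoothness

Fix $\theta$. Let $s=s_\theta(Y)$ with $Y\sim p_\theta$, and let primes denote independent copies unless stated otherwise. The map $\theta\mapsto s_\theta(y)$ is 1-Lipschitz, and Taylor's theorem gives

$$
\big|\log p_{\theta+a}(y)-\log p_\theta(y)-\langle a,s_\theta(y)\rangle\big|\le\|a\|^2/2. \tag{2}
$$

Since $p_{\theta+a}$ integrates to one, $\mathbb Ee^{\langle a,s\rangle}\le e^{\|a\|^2/2}$ for all $a$. We use four consequences.

**(S1)** $\mathbb Es=0$ and $\mathbb Ess^\top\preceq I$. All exponential moments of $\|s\|$ are bounded uniformly in $\theta$.

**(S2)** For each fixed $k$, the $L^k$ norms of $\|s\|$ and $\langle s,s'\rangle$ are at most $C_k\sqrt m$. Indeed, $\|\langle u,s\rangle\|_{L^k}\le C_k\|u\|$ for every $u$. Apply this to the coordinates of $s$, and then conditionally with $u=s'$.

**(S3)** For any $R$ jointly distributed with $Y$, we have $\mathbb E\|\mathbb E[s\mid R]\|^2\le2I(Y;R)$, where $I(Y;R)$ is the mutual information. To see this, use the Donsker–Varadhan inequality $\langle a,\mathbb E_Qs\rangle\le\mathrm{KL}(Q\|p_\theta)+\|a\|^2/2$. Take $Q$ to be the law of $Y$ given $R$, and $a=\mathbb E_Qs$.

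**(S4)** For $\ell_h=p_{\theta+hz}/p_\theta$, we have $(\ell_h-1)/h\to\langle z,s\rangle$ pointwise and in $L^1(p_\theta)$. This follows from (2), (S1) and dominated convergence. Pinsker's inequality and (2) also give $\mathrm{TV}(p_{\theta+a},p_\theta)\le\|a\|/2$.

The same domination justifies every differentiation under an integral below.

### A.2 Disagreement of Gumbel-argmax

The identity in the next lemma is known (Moulton and Jiang, 2018; Li and Anantharam, 2019).

**Lemma A.1.** *Let $p,q$ be positive densities, $L=q/p$, and $Y,Y'\sim p$ independent. Put $c(y)=\mathbb E(L(Y')/L(y)-1)_+$. The Gumbel-argmax outputs for $p$ and $q$ differ with probability*

$$
\mathbb E\frac{c(Y)}{1+c(Y)}\ \le\ \tfrac12\mathbb E|L(Y)-L(Y')|=\mathrm{TV}(p\otimes q,\,q\otimes p).
$$

*Proof.* Among points with the same label, only the earliest can win. So the outputs agree exactly when the same point wins twice. A point $(y,t)$ does so if there is no other point in a region of intensity

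$$
t\int\max\Big\{\frac{p(y')}{p(y)},\frac{q(y')}{q(y)}\Big\}\,d\nu(y')=\frac{t\,(1+c(y))}{p(y)}.
$$

Integrating the void probability over $(y,t)$, by Mecke's formula, gives agreement probability $\mathbb E[1/(1+c(Y))]$. Finally, $1+c(y)\ge\mathbb EL(Y')/L(y)=1/L(y)$. Hence $c(y)/(1+c(y))\le c(y)L(y)=\mathbb E(L(Y')-L(y))_+$. ∎

### A.3 From games to rates

From now on write $\Sigma=\Sigma_i$, $A=\Sigma^{1/2}$, $\rho=\|As\|$ and $\bar\rho(\theta)=\mathbb E_{p_\theta}\rho$. With $Z$ standard Gaussian, set

$$
d_h(\theta)=\frac1h\mathbb P\big(g(\theta+hAZ,\varepsilon)\ne g(\theta,\varepsilon)\big),\qquad
t_h(\theta)=\frac1h\mathbb E\,\mathrm{TV}(p_{\theta+hAZ},p_\theta).
$$

Since $Z_i$ is independent of $\theta_S$, we have $\mathbb E\iota_i=h\,\mathbb Ed_h(\theta_S)$ and $\mathbb E\tau_i=h\,\mathbb Et_h(\theta_S)$. By (S4) and the identity $\mathbb E|\langle AZ,x\rangle|=\sqrt{2/\pi}\,\|Ax\|$,

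$$
0\le t_h\le\sqrt m/2,\qquad t_h(\theta)\to\bar\rho(\theta)/\sqrt{2\pi}. \tag{3}
$$

Given $S$, the law of $\theta_S$ is $\mu_V=\mathcal N(b,V)$ for some $V$ in the compact set

$$
\mathcal V=\{V:\ m^{-1/2}I\preceq V\preceq(m^{-1/2}+K)I\}.
$$

It therefore suffices to prove estimates that are uniform over $\mathcal V$.

**Lemma A.2.** *Let $\varphi_h\ge-B$ be measurable functions, with $B$ independent of $h$.*

*(a) If also $\varphi_h\le B$, and $\limsup_h\varphi_h\le c$ pointwise, then $\limsup_h\sup_{V\in\mathcal V}\int\varphi_h\,d\mu_V\le c$.*

*(b) If $\liminf_h\int\varphi_h\,d\mu_V\ge c$ for every $V\succeq0.81\,m^{-1/2}I$, then $\liminf_h\inf_{V\in\mathcal V}\int\varphi_h\,d\mu_V\ge c$.*

*Proof.* For (a), the densities of the $\mu_V$ share an integrable majorant. Apply dominated convergence to $(\varphi_h-c)_+$.

For (b), compactness reduces the claim to sequences $V_h\to V$. Fix $0<\eta<0.19$. Eventually $V_h\succeq(1-\eta)V$, and comparing densities gives $\mu_{V_h}\ge(1-\eta)^m\mu_{(1-\eta)V}$. The lower limit of $\int\varphi_h\,d\mu_{V_h}$ is thus at least $(1-\eta)^mc-B(1-(1-\eta)^m)$. Let $\eta\to0$. ∎

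Part (a), applied to $\pm(t_h-\bar\rho/\sqrt{2\pi})$, proves the formula for $\mathbb E\tau_i$ in Theorem 3.4.

## B. Proof of the lower bound

For fixed noise, a reparameterization partitions the parameter space, and flips occur at the interfaces. We bound the area of these interfaces from below.

Let $\gamma$ denote the standard Gaussian measure and its density. Let $P_\gamma(\Omega)$ be the Gaussian-weighted perimeter of a set. The perimeter of a partition is half the sum of the perimeters of its cells. We use the following published result.

**Multi-bubble theorem (Milman and Neeman, 2022).** *Let $2\le q\le N+1$. Among partitions of $\mathbb R^N$ into $q$ cells of prescribed positive Gaussian measures, the least Gaussian perimeter is attained by the Voronoi cells of $q$ equidistant points.*

Adding unused coordinates changes neither measures nor perimeters, so the resulting lower bound holds for every $q$. The optimal partition can be written as $\{z\in\mathbb R^q:\arg\max_l(z_l+c_l)=j\}$, $j\le q$, for suitable constants $c_l$.

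**Lemma B.1.** *Let $F$ be a measurable map from $\mathbb R^m$ to a finite set of unit vectors, and let $G,Z$ be independent standard Gaussian vectors. Then*

$$
\liminf_{t\to0}\frac1t\,\mathbb P\big(F(G+tZ)\ne F(G)\big)\ \ge\ \frac{\mathbb E\langle F(G),G\rangle-4}{\sqrt\pi}.
$$

*Proof.* Let $\Omega_1,\dots,\Omega_q$ be the level sets of $F$ that have positive measure, and let $v_j=\gamma(\Omega_j)$. Let $P$ be the perimeter of this partition. The case $q=1$ is trivial.

*Step 1: flips control perimeter.* Fix a cell $\Omega$ and a vector $z$. For $\chi\in C_c^1$ with $|\chi|\le\gamma$,

$$
\frac1t\int|\mathbf 1_\Omega(x+tz)-\mathbf 1_\Omega(x)|\,\gamma(x)\,dx\ \ge\ \int_\Omega\frac{\chi(x)-\chi(x-tz)}t\,dx\ \longrightarrow\ \int_\Omega\partial_z\chi .
$$

Let $U(z)$ be the supremum of the limit over $\chi$. If $\mathbb EU(Z)<\infty$, then $U$ is finite on a basis, so $\Omega$ has locally finite perimeter. In that case $U(z)=\int|\langle \mathbf n,z\rangle|\,\gamma\,d|D\mathbf 1_\Omega|$, where $\mathbf n$ is the unit normal. Thus in all cases $\mathbb EU(Z)\ge\sqrt{2/\pi}\,P_\gamma(\Omega)$.

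Almost surely, a flip changes exactly two cell indicators. By Fatou's lemma, the lower limit in the statement is at least $\sqrt{2/\pi}\,P$.

*Step 2: comparison with the optimal partition.* Let $\Gamma$ be standard Gaussian in $\mathbb R^q$, and choose the $c_l$ so that $J=\arg\max_l(\Gamma_l+c_l)$ has law $v$. The interface between cells $j$ and $l$ has normal $(e_j-e_l)/\sqrt2$. Apply the divergence theorem to $\gamma e_j$ on cell $j$ and sum over $j$. This shows that the partition has perimeter $\mathbb E\Gamma_J/\sqrt2$.

Any random index $J'$ with law $v$ satisfies $\mathbb E\Gamma_{J'}\le\mathbb E\Gamma_J$, because $\Gamma_{J'}+c_{J'}\le\Gamma_J+c_J$. The multi-bubble theorem therefore gives $P\ge\mathbb E\Gamma_{J'}/\sqrt2$.

*Step 3: a convenient index.* Let $\Phi$ be the standard normal distribution function. The variables $X_j=-\log\Phi(\Gamma_j)$ are independent standard exponentials. So $J'=\arg\min_jX_j/v_j$ has law $v$, and $M=\min_jX_j/v_j$ is standard exponential.

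On the event $J'=j$ we have $1-\Phi(\Gamma_j)\le X_j=v_jM$. The elementary bound $1-\Phi(x)\ge e^{-(x_++2)^2/2}$ then yields

$$
(\Gamma_j)_++2\ \ge\ \sqrt{2\log(1/v_j)}-\sqrt{2(\log M)_+}\,.
$$

The last root has mean at most $1$, since $(\log M)_+\le M/e$. Also $\Phi(\Gamma_{J'})\ge e^{-M}$, which is uniform on $[0,1]$, so $\mathbb E(\Gamma_{J'})_-\le1$. Hence

$$
\mathbb E\Gamma_{J'}\ge\sum_jv_j\sqrt{2\log(1/v_j)}-4.
$$

*Step 4: first moments.* For a unit vector $u$, Jensen's inequality gives $\exp(\lambda\,\mathbb E[\langle u,G\rangle\mid G\in\Omega_j])\le e^{\lambda^2/2}/v_j$. Optimising over $\lambda$ and summing over the cells,

$$
\mathbb E\langle F(G),G\rangle\le\sum_jv_j\sqrt{2\log(1/v_j)}.
$$

The four steps together prove the lemma. ∎

**Proof of Theorem 3.4(i).** Put $\sigma=0.9\,m^{-1/4}$, fix a centre $\theta_0$, and let $\Theta=\theta_0+\sigma AG$.

Fix $\eta>0$. Let $u(y)$ be a point of a finite net of the unit sphere within $\eta$ of the direction of $As_{\theta_0}(y)$, chosen measurably. If that vector is zero, choose any net point. Since the score is 1-Lipschitz and $\|A\|_{\rm op}\le1$,

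$$
\langle u(y),As_\Theta(y)\rangle\ \ge\ (1-\eta)\|As_\Theta(y)\|-2\sigma\|G\|.
$$

Let $Y=g(\Theta,\varepsilon)$, whose conditional law given $G$ is $p_\Theta$. Gaussian integration by parts gives

$$
\mathbb E\langle u(Y),G\rangle=\sigma\,\mathbb E\langle u(Y),As_\Theta(Y)\rangle\ \ge\ \sigma\big((1-\eta)\mathbb E\bar\rho(\Theta)-2\sigma\sqrt m\big).
$$

For each $\varepsilon$, apply Lemma B.1 to $F(z)=u(g(\theta_0+\sigma Az,\varepsilon))$ with $t=h/\sigma$. A change of $F$ forces a change of $g$. Average over $\varepsilon$ using Fatou's lemma, and let $\eta\to0$:

$$
\liminf_h\mathbb Ed_h(\Theta)\ \ge\ \frac{\mathbb E\bar\rho(\Theta)-2\sigma\sqrt m-4/\sigma}{\sqrt\pi}\ \ge\ \frac{\mathbb E\bar\rho(\Theta)}{\sqrt\pi}-4m^{1/4}.
$$

If $V\succeq\sigma^2I$, then $\mu_V$ is the mixture of these laws over $\theta_0\sim\mathcal N(b,V-\sigma^2\Sigma)$. By Fatou's lemma the same bound holds for $\Theta\sim\mu_V$. Now use (3) and Lemma A.2(b) with $\varphi_h=d_h-\sqrt2\,t_h$. ∎

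## C. Proofs of the upper bounds

### C.1 The flip rate of a sketch

**Lemma C.1.** *For a sketched reparameterization, $d_h$ is bounded uniformly in $h$ and $\theta$. At each $\theta$,*

$$
\limsup_h d_h(\theta)\ \le\ \frac1{\sqrt\pi}\Big(\mathbb E\sqrt{\mathbb E[\rho^2\mid R]}+\sqrt{2I(Y;R)}+2\Lambda\Big),
$$

*where $\Lambda^2=\mathbb E\|D_\theta\Psi_\theta(Y)\|_F^2$.*

*Proof.* Let $\delta=\Psi_{\theta+a}(Y)-\Psi_\theta(Y)$ and $\ell=p_{\theta+a}(Y)/p_\theta(Y)$. The likelihood ratio of $(R,Y)$ at $\theta+a$ against $\theta$ is

$$
L(R,Y)=\ell\,\exp\big(\langle W,\delta\rangle-\|\delta\|^2/2\big).
$$

The marginal ratio of $R$ is $\bar L(R)=\mathbb E[L\mid R]$, and the conditional ratio of $Y$ is $L/\bar L$.

Apply Lemma A.1 to both stages. On the event that the first stages agree, the law of their common value is dominated by the law of $R$ at $\theta+a$. This cancels the factor $1/\bar L$. The outputs therefore differ with probability at most

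$$
\tfrac12\mathbb E|\bar L(R)-\bar L(R')|+\tfrac12\mathbb E|L(R,Y)-L(R,Y')|. \tag{4}
$$

Here $R'$ is an independent copy of $R$, while $Y,Y'$ are conditionally independent and identically distributed given $R$.

By Pinsker's inequality, (4) is at most $2\mathbb E|L-1|\le2(\|a\|^2+\mathbb E\|\delta\|^2)^{1/2}$. Definition 3.2 gives $\|\delta\|\le C\|a\|(1+\|s\|+\|a\|)^2$. So the flip probability is at most a constant times $\|a\|$, uniformly in $\theta$: this follows from the two bounds for $\|a\|\le1$ and is trivial otherwise. Thus $d_h$ is bounded, and we may take upper limits inside the expectation over $Z$.

Take $a=hz$. Taylor's theorem for the Gaussian density gives

$$
\mathbb E_W\big|e^{\langle W,\delta\rangle-\|\delta\|^2/2}-1-\langle W,\delta\rangle\big|\le\|\delta\|^2 .
$$

Hence $L-1=(\ell-1)+\ell\langle W,\delta\rangle+O(h^2)$ in $L^1$. By (S4) and dominated convergence,

$$
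(L-1)/h\to\langle z,\tilde s\rangle\ \text{ in }L^1,\qquad\text{where }\tilde s=s+(D_\theta\Psi)^{\!\top}W.
$$

Insert this in (4) with $z=AZ$, and average over $Z$. Independent copies of a random vector $X$ satisfy $\mathbb E\|X-X'\|\le(2\mathbb E\|X\|^2)^{1/2}$. Use this for the first term, and conditionally on $R$ for the second:

$$
\sqrt\pi\,\limsup_h d_h\ \le\ \big(\mathbb E\|A\,\mathbb E[\tilde s\mid R]\|^2\big)^{1/2}+\mathbb E\sqrt{\mathbb E[\|A\tilde s\|^2\mid R]}.
$$

Since $\mathbb E\|\tilde s-s\|^2=\Lambda^2$, replacing $\tilde s$ by $s$ costs at most $\Lambda$ in each term. Then (S3) bounds the first term. ∎

### C.2 Proof of Theorem 3.4(ii)

Let $\alpha=m^{-9/7}$, and regard $X=ss^\top$ as a vector under the Frobenius inner product. Define the positive semidefinite operator $\mathcal C M=\mathbb E[\langle M,X\rangle X]$ on matrices. The sketch (1) is $\Psi=\alpha\,\mathcal CX$, and $\rho^2=\langle\Sigma,X\rangle$.

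We bound the three terms of Lemma C.1. The symbol $\lesssim$ hides absolute constants.

**The sketch predicts the score radius.** For any matrix $B$, the estimator $\langle B,R\rangle$ of $\rho^2$ has mean squared error

$$
\mathbb E\langle\Sigma-\alpha\,\mathcal CB,X\rangle^2+\|B\|_F^2=\sum_k\big(\lambda_k(x_k-\alpha\lambda_kB_k)^2+B_k^2\big).
$$

Here the $\lambda_k$ are the eigenvalues of $\mathcal C$, and $x_k,B_k$ are the coordinates of $\Sigma,B$ in an orthonormal eigenbasis. Conditional expectation does at least as well as the best such estimator. Minimising over each $B_k$ gives

$$
\mathbb E\operatorname{Var}(\rho^2\mid R)\le\sum_k\frac{\lambda_kx_k^2}{1+\alpha^2\lambda_k^3}\le\alpha^{-2/3}\|\Sigma\|_F^2\le m^{13/7}.
$$

By $\sqrt x\le\sqrt y+\sqrt{|x-y|}$ and Jensen's inequality,

$$
\mathbb E\sqrt{\mathbb E[\rho^2\mid R]}\ \le\ \bar\rho+\big(\mathbb E\operatorname{Var}(\rho^2\mid R)\big)^{1/4}\ \le\ \bar\rho+m^{13/28}.
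$$

**The sketch carries little information.** Comparing the conditional law of $R$ given $Y$ with a standard Gaussian gives $2I(Y;R)\le\mathbb E\|\Psi\|_F^2$. For three independent scores $s,s',s''$, Hölder's inequality and (S2) give

$$
\mathbb E\|\Psi\|_F^2=\alpha^2\,\mathbb E\big[\langle s,s'\rangle^2\langle s,s''\rangle^2\langle s',s''\rangle^2\big]\lesssim\alpha^2m^3=m^{3/7}.
$$

**The sketch varies slowly.** Let $H,H',H''$ be the Hessians of the log-likelihood at the three outputs, and let $\mathbb E'$ average over $Y'$. Differentiating (1) gives $D_\theta\Psi=\alpha(T_1+T_2+T_3+T_4)$, where

$$
\begin{aligned}
T_1z&=2\,\mathbb E'\big[\langle s,s'\rangle\langle Hz,s'\rangle\,s's'^\top\big],\\
T_2z&=2\,\mathbb E'\big[\langle s,s'\rangle\langle s,H'z\rangle\,s's'^\top\big],\\
T_3z&=\mathbb E'\big[\langle s,s'\rangle^2\big(H'z\,s'^\top+s'(H'z)^\top\big)\big],\\
T_4z&=\mathbb E'\big[\langle s,s'\rangle^2\langle s',z\rangle\,s's'^\top\big].
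\end{aligned}
$$

The last term comes from the density of $Y'$. Together with (S1), these formulas show that (1) satisfies Definition 3.2.

Expand each squared Frobenius norm with a second independent copy. We use $\|H\|_{\rm op}\le1$, $|\langle H's,H''s\rangle|\le\|s\|^2$ and $|\operatorname{tr}(H'H'')|\le m$. Hölder's inequality and (S2) then give

$$
\begin{aligned}
\mathbb E\|T_1\|_F^2&\le4\,\mathbb E\big[\langle s,s'\rangle\langle s,s''\rangle\langle s',s''\rangle^3\big]\lesssim m^{5/2},\\
\mathbb E\|T_2\|_F^2&=4\,\mathbb E\big[\langle s,s'\rangle\langle s,s''\rangle\langle H's,H''s\rangle\langle s',s''\rangle^2\big]\lesssim m^{3},\\
\mathbb E\|T_3\|_F^2&\le4\,\mathbb E\big[\langle s,s'\rangle^2\langle s,s''\rangle^2\operatorname{tr}(H'H'')\langle s',s''\rangle\big]\lesssim m^{7/2},\\
\mathbb E\|T_4\|_F^2&=\mathbb E\big[\langle s,s'\rangle^2\langle s,s''\rangle^2\langle s',s''\rangle^3\big]\lesssim m^{7/2}.
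\end{aligned}
$$

Hence $\Lambda\lesssim\alpha m^{7/4}=m^{13/28}$.

Lemma C.1 and (3) now give $\limsup_h(d_h-\sqrt2\,t_h)\lesssim m^{13/28}$ at every $\theta$. Lemma A.2(a) completes the proof. ∎

### C.3 Proof of Theorem 3.4(iii)

Here $\Psi=\sqrt{1+\rho^2}$. Its gradient $H\Sigma s/\Psi$ has norm at most $1$, so $\Lambda\le1$.

Since $\operatorname{Var}\Psi\le\mathbb E(\Psi-1)^2\le m$, the capacity bound for the Gaussian channel gives $2I(Y;R)\le\log(1+m)$. Finally, $\rho\le|R|+|W|$ and $|R|\le\rho+1+|W|$. Therefore

$$
\mathbb E\sqrt{\mathbb E[\rho^2\mid R]}\le\mathbb E|R|+1\le\bar\rho+3.
$$

Lemma C.1 yields $\limsup_h(d_h-\sqrt2\,t_h)\le(\sqrt{\log(1+m)}+5)/\sqrt\pi$. Apply Lemma A.2(a), noting that $5/\sqrt\pi<3$. ∎

## D. Remaining proofs

### D.1 Proof of Proposition 4.1

Apply Lemma A.1 to $p_\theta$ and $p_{\theta+hz}$. By (S4), $c(y)/h\to\mathbb E'\langle z,s'-s_\theta(y)\rangle_+$. Fatou's lemma and the upper bound in Lemma A.1 then show that the flip probability, divided by $h$, tends to $\frac12\mathbb E|\langle z,s-s'\rangle|$. This ratio is also at most $\|z\|$. Thus $d_h$ is bounded and

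$$
d_h(\theta)\to\mathbb E\|As-As'\|/\sqrt{2\pi}.
$$

Next,

$$
\Big|\|As-As'\|-\sqrt{\rho^2+\rho'^2}\Big|\le2\,|\langle As/\rho,As'\rangle|,
$$

with the right side read as zero when $\rho=0$. By (S1), its mean is at most $2$. Lemma A.2(a) gives the first claim.

For the second claim, write

$$
\sqrt{\rho^2+\rho'^2}-\frac{\rho+\rho'}{\sqrt2}=\frac{(\rho-\rho')^2/2}{\sqrt{\rho^2+\rho'^2}+(\rho+\rho')/\sqrt2}.
$$

This lies between $(\rho-\rho')^2/(3.5(\rho+\rho'))$ and $|\rho-\rho'|$. Take expectations, using Cauchy–Schwarz for the lower bound. ∎

### D.2 Proof of Theorem 3.4(iv)

Let $\kappa=1/(20\sqrt m)$ and $\beta_j=\kappa\sin(\theta_j/\sqrt{3\kappa})$. Let $w_j=d\beta_j/d\theta_j$. On $E=\{\pm1\}^m$, define

$$
p_\theta(y)=\prod_j\frac{e^{y_j\beta_j}}{2\cosh\beta_j}.
$$

The Hessian of $\log p_\theta$ is diagonal, with entries at most $2/3+\kappa/3\le1$ in absolute value. So the likelihood is smooth. Its score has coordinates $(y_j-\tanh\beta_j)w_j$, which gives $\|s\|\ge0.95\|w\|$.

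Sample the unordered pair $\{y,-y\}$ by Gumbel-argmax. Then choose the sign by comparing its conditional probability with a shared uniform variable. Write $\psi=\langle y,\beta\rangle$.

- The score of the pair has norm at most $(|\psi|+\kappa)\|w\|$, and $\mathbb E|\psi|\le(20^{-2}+20^{-4})^{1/2}<0.051$. By Lemma A.1, the limiting flip rate of the first stage is at most $0.21\|w\|/\sqrt{2\pi}$.
- The sign has conditional probability $(1+\tanh\psi)/2$, whose gradient has norm at most $\|w\|/2$. The second stage therefore contributes at most $\|w\|/\sqrt{2\pi}$.

All derivatives involved are bounded, so $d_h$ is bounded. Since $0.95\sqrt2>1.34$,

$$
\limsup_h\,(d_h-\sqrt2\,t_h)\le-0.13\,\|w\|/\sqrt{2\pi}.
$$

A centred Gaussian variable $X$ satisfies $\mathbb E\cos^2X\ge1/2$. For $b=0$ this gives $\mathbb E\|w\|^2\ge\kappa m/6$. Since always $\|w\|^2\le\kappa m/3$,

$$
\mathbb E\|w\|\ge\tfrac12\sqrt{\kappa m/3}=m^{1/4}/(2\sqrt{60}).
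$$

Apply Lemma A.2(a) to $d_h-\sqrt2\,t_h+0.13\|w\|/\sqrt{2\pi}$. ∎

### D.3 Proof of Corollary 5.1

Two Gaussians $p,q$ with identity covariance and means at distance $r$ have total variation distance $f(r)=2\Phi(r/2)-1$. The means of $p\otimes q$ and $q\otimes p$ are at distance $\sqrt2\,r$. By Lemma A.1 and the concavity of $f$ on $[0,\infty)$, Gumbel-argmax flips with probability at most $f(\sqrt2\,r)\le\sqrt2f(r)$. Averaging over coalitions gives the first claim.

For the second claim, apply Theorem 3.4(i) with $n=1$ and $\Sigma_1=I$. Here $\mathbb E\rho_1=\mathbb E\|Z\|\ge\sqrt{2m/\pi}$, so

$$
\liminf_{h\to0}\frac{\mathbb E\iota_1(g)}{\mathbb E\tau_1}\ \ge\ \sqrt2-4\pi m^{-1/4}\ >\ \sqrt2-13m^{-1/4}.
$$

Since $\tau_1>0$ almost surely, for small $h$ some realisation of the game satisfies the claimed inequality. ∎
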